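\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,times}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mydef}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Lower Bounds for the Pointwise Convergence\\of General Smoothing Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thorpe and Johansen showed that every bounded linear functional of the general smoothing spline converges in probability when the regularization is $\lambda_n=n^{-p}$ with $0<p\leq\frac12$.
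We determine how far this can be improved in identifiable, infinite dimensional models with iid design and iid noise of finite positive variance.
If the observation operators lie in a compact set then, for \emph{every} design distribution, the admissible positive exponents are exactly $p\leq1$.
Moreover, unless the truth is unpenalized, no deterministic $\lambda_n$ gives error $o_p(n^{-1/3})$ for all functionals.
Under a mild lower bound on the eigenvalues of the design, both obstructions apply to \emph{every} data-driven choice of $\lambda_n$.
For polynomial eigenvalue decay we obtain a necessary and sufficient condition for consistency of an arbitrary tuning rule.
Without compactness every critical exponent in $[1,\infty]$ occurs.
Even then, the interpolating spline has a divergent functional whenever the observation operators are square integrable and almost surely linearly independent, including in models where overfitting is benign.
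\end{abstract}

\section{Introduction}\label{sec:Intro}

Let $\cH=\cH_0\oplus\cH_1$ be a Hilbert space with $\dim(\cH_0)<\infty$, and let $\chi_0,\chi_1$ be the projections onto the two summands.
In the general spline model~\cite{wahba90} an unknown $\mu^\dagger\in\cH$ is seen through
\begin{equation}\label{eq:Data}
y_i=L_i\mu^\dagger+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $L_i\in\cH^*$ are random and the $\epsilon_i$ are noise.
The smoothing spline $\mu^n$ minimizes
\begin{equation}\label{eq:fn}
f_n(\mu)=\frac1n\sum_{i=1}^n(y_i-L_i\mu)^2+\lambda_n\|\chi_1\mu\|^2 .
\end{equation}
The main examples are kernel ridge regression, where $\cH_0=\{0\}$, and the special spline model, where $\cH=H^m([0,1])$ and $L_i\mu=\mu(t_i)$.
We call $\mu^n$ \emph{consistent} if $F(\mu^n)\to F(\mu^\dagger)$ in probability for each $F\in\cH^*$.

Thorpe and Johansen~\cite{thorpe18} studied this notion with no assumption on the decay of any eigenvalues, and obtained consistency for $\lambda_n=n^{-p}$ with $0<p\leq\frac12$.
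Their sharpness statement for $p>\frac12$ concerns the growth of $\E\|\mu^n\|^2$.
Growth of the norm stops their $\Gamma$-convergence argument, but it does not stop a fixed functional from converging, and a variance calculation gives consistency up to $p=1$.
This leaves the question of where consistency really fails.
Could a favourable design, or a clever choice of $\lambda_n$ from the data, allow less regularization?

We show that no design does so when the observation operators lie in a compact set, as they do under the assumptions of~\cite{thorpe18} with a compact index set.
If $\lambda_n$ is deterministic and $n\lambda_n\to0$, then $F(\mu^n)$ is unbounded in probability for all $F$ in a dense $G_\delta$ set.
The same holds for every data-driven $\lambda_n=o_p(1/n)$, provided the eigenvalues $\beta_j$ of the design are not $O(e^{-c\sqrt j})$ for any $c>0$.
When the $\beta_j$ decay polynomially the lower bound becomes an identity: for any $[0,1]$-valued tuning rule and generic $F$,
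\[ \lim_{M\to\infty}\limsup_{n\to\infty}\Prob\big(|F(\mu^n)|>M\big)=\lim_{\tau\to0}\limsup_{n\to\infty}\Prob\big(n\lambda_n<\tau\big). \]
The same method shows that, for $\mu^\dagger\notin\cH_0$ and deterministic $\lambda_n$, the best rate that can hold for all $F$ in a compact model is $n^{-1/3}$.
Rates were left for future work in~\cite{thorpe18}.

The scale $1/n$ has appeared before.
For a fixed operator and worst-case deterministic noise of size $\delta$, weak convergence of Tikhonov regularization is governed by the boundedness of $\delta^2/\lambda$~\cite{engl81}.
The closest statistical work is that of Tuo and Zou~\cite{tuo24}.
They treat Sobolev spaces $H^m$ in dimension $d$, regular designs (for instance with a density bounded above and below) and deterministic $\lambda\gtrsim n^{-2m/d}$.
For functionals with an exact smoothness index $\delta\in(0,1]$ they show that the variance has order $n^{-1}\lambda^{\delta-1}$, and that $\lambda\asymp n^{-1}$ balances it against the worst-case bias.
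Small values of $\delta$ already point to the exponent $1$ in that setting.
What is new here is that the lower bound holds for arbitrary compact models and designs, in probability, and, under the eigenvalue condition, for arbitrary tuning.
The bias half of our bound on the rate is a form of the saturation of Tikhonov regularization~\cite{neubauer97,li23}.

Two difficulties have to be overcome.
First, $F$ must be fixed before the design is drawn, and the directions that cause divergence have eigenvalues well below $1/n$.
Distribution-free comparisons of empirical and population covariances, such as those in~\cite{mourtada22}, lose factors of order $1/(n\lambda)$ at that scale.
Second, a rule that sees the responses may choose a $\lambda$ at which the error in a given functional happens to vanish.
We deal with both by finding deterministic subspaces on which the observations are very small, but which the spline would nevertheless recover from noiseless data.
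The noise must be amplified on such a subspace.
Once its dimension is much larger than $\log n$, a single parameter cannot cancel the amplified noise.

We also show that compactness is needed: without it the critical exponent can be anything in $[1,\infty]$.
One lower bound survives.
If the $L_i$ are square integrable and almost surely linearly independent, then the interpolating spline ($\lambda_n=0$) is never consistent.
Earlier lower bounds for kernel interpolation~\cite{rakhlin19,haas23,li24,yang25} concern norms, and require particular kernels or conditions on the spectrum.
Ours needs neither, and it covers the infinite dimensional Gaussian models of~\cite{bartlett20} in which the prediction error of the interpolant tends to zero.

Section~\ref{sec:Prelim} collects notation, three probabilistic lemmas and the basic estimates for splines.
The main results are stated and proved in Section~\ref{sec:Main}, and Section~\ref{sec:Ex} applies them to special splines.
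No result of~\cite{thorpe18} is used in the proofs.

\section{Preliminary Material}\label{sec:Prelim}

\subsection{Notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\cH$, and $\|\mu\|_1=\|\chi_1\mu\|$.
In Euclidean space we write $x\cdot y$ and $|x|$.
For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm.
We identify $F\in\cH^*$ with the vector $\xi$ for which $F=(\xi,\cdot)$.
A property holds for \emph{generic} $F$ if it holds on a dense $G_\delta$ subset of $\cH^*$.

\begin{mydef}
The \emph{escaping mass} of a sequence of $[-\infty,\infty]$-valued random variables is
\[ \esc(X_n)=\lim_{M\to\infty}\limsup_{n\to\infty}\Prob(|X_n|>M). \]
\end{mydef}

Thus $\esc(X_n)=0$ means $X_n=O_p(1)$, and $\esc(X_n)=1$ means that $|X_n|\to\infty$ in probability along a deterministic subsequence.
We use the convention $1/0=\infty$.

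\subsection{Generic Divergence}

The following variant of the Banach--Steinhaus argument turns a sequence of bad functionals into a single one, with no loss of probability.

\begin{lemma}\label{lem:Baire}
Let $X_n$ be random elements of a separable Hilbert space and let $n_k\to\infty$.
Let $g_k$ be random unit vectors, independent of $(X_n)$, such that
\[ \liminf_{k\to\infty}\Prob\big(|(g_k,X_{n_k})|>M\big)\geq\theta\qquad\text{for every }M. \]
Then $\esc((\xi,X_n))\geq\theta$ for generic $\xi$.
\end{lemma}

\begin{proof}
For $l\in\mathbb N$ let $O_l$ be the set of $\xi$ such that $\Prob(|(\xi,X_n)|>l)>\theta-1/l$ for some $n\geq l$.
It is open by Fatou's lemma, and every $\xi\in\bigcap_lO_l$ has the required property.
By Baire's theorem it is enough to show that $O_l$ is dense.

Fix $\xi$ and $r>0$, and let $s$ be uniform on $[0,r]$ and independent of everything else.
Conditioning on $g_k$ and $X_{n_k}$ gives
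\[ \Prob\big(|(\xi+sg_k,X_{n_k})|>l\big)\geq\Prob\big(|(g_k,X_{n_k})|>M\big)-\frac{2l}{rM}. \]
This exceeds $\theta-1/l$ if we take first $M$ and then $k$ large.
By Fubini's theorem some realization of $\xi+sg_k$ lies in $O_l$, and it is within distance $r$ of $\xi$.
\end{proof}

\subsection{Small Ball Estimates}

Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ have iid centered entries with variance $\sigma^2\in(0,\infty)$.
We denote the largest atom of the noise by
\[ \pi_0=\sup_x\Prob(\epsilon_1=x)<1 . \]

\begin{lemma}\label{lem:Anti}
For every $M>0$,
\[ \lim_{r\to\infty}\ \sup\big\{\Prob(|w\cdot\epsilon+b|\leq M):\ n\in\mathbb N,\ w\in\R^n,\ |w|\geq r,\ b\in\R\big\}\leq\pi_0 . \]
\end{lemma}

\begin{proof}
Take any sequence of pairs $(w,b)$ with $|w|\to\infty$.
After passing to a subsequence, $\max_i|w_i|$ either tends to infinity or is bounded.
In the first case we condition on all coordinates except one of largest weight.
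The probability is then at most $\sup_x\Prob(|\epsilon_1-x|\leq M/\max_i|w_i|)$, which tends to $\pi_0$.
In the second case Lindeberg's theorem shows that the distribution function of $w\cdot\epsilon/|w|$ converges uniformly to that of $N(0,\sigma^2)$, so the probability tends to zero.
\end{proof}

We next use Talagrand's inequality~\cite[Theorem 6.6]{talagrand96}: if $f$ is a convex $1$-Lipschitz function of independent random variables with values in $[-A,A]$, and $\mathrm{med}(f)$ is a median, then
\begin{equation}\label{eq:Tal}
\Prob\big(|f-\mathrm{med}(f)|\geq u\big)\leq4e^{-u^2/(16A^2)}\qquad\text{for all }u>0.
\end{equation}

\begin{lemma}\label{lem:Small}
Let $z=(\epsilon,1)\in\R^{n+1}$.
There are $c,C>0$, depending only on the law of $\epsilon_1$, such that every symmetric matrix $0\leq\Phi\leq\Id$ satisfies
\[ \Prob\big(z\cdot\Phi z\leq c\tr\Phi\big)\leq Ce^{-c\tr\Phi}. \]
\end{lemma}

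\begin{proof}
Put $s=\sum_{i\leq n}\Phi_{ii}\geq\tr\Phi-1$.
By enlarging $C$ we may assume that $s$ is large.
Choose $A$ so that $\rho=\Prob(|\epsilon_1|\leq A)>0$ and the variance $v$ of $\epsilon_1$ given $|\epsilon_1|\leq A$ is positive.
Let $I=\{i\leq n:|\epsilon_i|\leq A\}$.
As $\Phi_{ii}\in[0,1]$, Chernoff's bound gives $\sum_{i\in I}\Phi_{ii}\geq\rho s/2$ outside an event of probability at most $e^{-\rho s/8}$.

Condition on such an $I$ and on $(\epsilon_i)_{i\notin I}$.
Then $f=|\Phi^{1/2}z|$ satisfies~\eqref{eq:Tal}, and $\E f^2\geq v\rho s/2$.
Integrating~\eqref{eq:Tal} gives $\E(f-\mathrm{med}(f))^2\leq64A^2$.
Hence $\mathrm{med}(f)\geq\sqrt{v\rho s/2}-8A\geq\frac12\sqrt{v\rho s}$.
Now apply~\eqref{eq:Tal} with $u=\frac14\sqrt{v\rho s}$.
\end{proof}

\subsection{The Spline Framework}

The operators in~\eqref{eq:Data} are $L_i=L_{t_i}=(\eta_i,\cdot)$, where $t\mapsto L_t$ is measurable and $t_i$ has law $\phi_T$.
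We put $\cG_n=\sigma(t_1,\dots,t_n)$.

\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}
\item\label{ass:Space} $\cH$ is an infinite dimensional separable real Hilbert space, the decomposition $\cH=\cH_0\oplus\cH_1$ is orthogonal, and $0\leq\dim(\cH_0)=m<\infty$.
\item\label{ass:Data} The $t_i$ are iid and $\E\|\eta_1\|^2<\infty$. The $\epsilon_i$ are iid, centered and independent of $(t_i)$, with variance $\sigma^2\in(0,\infty)$.
\item\label{ass:Ident} $\E(L_1\nu)^2>0$ for every $\nu\in\cH\setminus\{0\}$.
\end{enumerate}

The operator $U\nu=\E[(L_1\nu)\eta_1]$ is then positive, injective and of trace class.
We fix an orthonormal eigenbasis $(\psi_j)$ with eigenvalues $\beta_1\geq\beta_2\geq\dots>0$.
Let
\[ T_n\nu=(L_1\nu,\dots,L_n\nu),\qquad U_n=\tfrac1nT_n^*T_n,\qquad G_{n,\lambda}=U_n+\lambda\chi_1 , \]
so that $T_n^*c=\sum_ic_i\eta_i$.
Choose $c_0>0$ with $(h,Uh)\geq2c_0\|h\|^2$ on $\cH_0$.
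By the law of large numbers the event
\[ \Omega_n=\Big\{|T_nh|^2\geq c_0n\|h\|^2\ \text{ for all }h\in\cH_0,\quad\sum_{i\leq n}\|\eta_i\|^2\leq2n\tr U\Big\}\in\cG_n \]
has probability tending to one.
The definition of $\mu^n$ off $\Omega_n$ therefore affects none of our results.

On $\Omega_n$ we have $\sqrt{c_0n}\,\|\chi_0\nu\|\leq|T_n\nu|+\sqrt{2n\tr U}\,\|\nu\|_1$.
So there is a constant $C_0\geq1$ with
\begin{equation}\label{eq:Coercive}
\|\nu\|^2\leq C_0^2\Big(\tfrac1n|T_n\nu|^2+\|\nu\|_1^2\Big)\leq\frac{C_0^2}{\lambda}(\nu,G_{n,\lambda}\nu),\qquad0<\lambda\leq1 .
\end{equation}
In particular $\|G_{n,\lambda}^{-1}\|\leq C_0^2/\lambda$.
Define
\[ R_{n,\lambda}=\tfrac1nG_{n,\lambda}^{-1}T_n^*,\qquad S_{n,\lambda}=\Id-R_{n,\lambda}T_n=\lambda G_{n,\lambda}^{-1}\chi_1 . \]
The minimizer of~\eqref{eq:fn} is $\mu^n=R_{n,\lambda_n}y$, and
\begin{equation}\label{eq:Decomp}
\mu^n-\mu^\dagger=R_{n,\lambda_n}\epsilon-S_{n,\lambda_n}\mu^\dagger .
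\end{equation}
The space $\cH_0+\spn\{\eta_1,\dots,\eta_n\}$ is invariant under $G_{n,\lambda}$.
Cramer's rule on this space gives
\begin{equation}\label{eq:Rational}
R_{n,\lambda}=\mathsf R(\lambda)/q(\lambda),
\end{equation}
where $\mathsf R$ is an operator-valued polynomial, $q$ is a scalar polynomial, and both have degree at most $n+m$.
Comparison of $f_n$ at $R_{n,\lambda}y$ and at any least squares solution $\nu$ gives $\|R_{n,\lambda}y\|_1\leq\|\nu\|_1$ and bounds the residual.
By~\eqref{eq:Coercive} the rational function~\eqref{eq:Rational} is thus bounded as $\lambda\downarrow0$, and we define $R_{n,0}$ and $S_{n,0}$ by continuity.
Then $R_{n,0}y$ is the least squares solution of smallest $\|\cdot\|_1$, which is the interpolating spline when the $L_i$ are linearly independent.

\begin{mydef}
A \emph{tuning rule} is any sequence of $[0,1]$-valued random variables $\lambda_n$.
It may depend on the data in any way.
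It is \emph{design-based} if $\lambda_n$ is $\cG_n$-measurable, which includes all deterministic sequences.
We write $\Delta_n(F)=F(\mu^n)-F(\mu^\dagger)$.
\end{mydef}

Both terms in~\eqref{eq:Decomp} are controlled by how well $\xi$ can be approximated by a combination of the $\eta_i$ with moderate coefficients.
We measure this by
\[ D_n(\xi,\lambda)=\inf_{c\in\R^n}\Big\{\|\xi-T_n^*c\|+\sqrt{n\lambda}\,|c|\Big\},\qquad\bar D_n(\xi,\lambda)=\E D_n(\xi,\lambda). \]
These are seminorms in $\xi$, bounded by $\|\xi\|$ and nondecreasing in $\lambda$.

\begin{lemma}\label{lem:Basic}
Under Assumptions~\ref{ass:Space}--\ref{ass:Ident} there is a constant $C_1\geq1$ such that on $\Omega_n$, for all $\xi\in\cH$,
\begin{align}
\|S_{n,\lambda}^*\xi\|&\leq C_1D_n(\xi,\lambda),&&0\leq\lambda\leq1,\label{eq:Bias}\\
|R_{n,\lambda}^*\xi|+|\lambda\partial_\lambda R_{n,\lambda}^*\xi|&\leq C_1(n\lambda)^{-1/2}D_n(\xi,\lambda),&&0<\lambda\leq1.\label{eq:Var}
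\end{align}
Moreover, for each $\xi$ we have $\bar D_n(\xi,\lambda)\to0$ as $(n,\lambda)\to(\infty,0)$.
\end{lemma}

\begin{proof}
Let $\lambda>0$ and $e=S_{n,\lambda}\mu$.
Testing $G_{n,\lambda}e=\lambda\chi_1\mu$ against $e$ gives
\[ \tfrac1n|T_ne|^2+\lambda\|e\|_1^2\leq\lambda\|\mu\|\,\|e\|_1 . \]
Hence $\|e\|_1\leq\|\mu\|$, $|T_ne|\leq\sqrt{n\lambda}\|\mu\|$ and, by~\eqref{eq:Coercive}, $\|e\|\leq\sqrt2C_0\|\mu\|$.
The identity $(\xi,e)=(\xi-T_n^*c,e)+c\cdot T_ne$ now yields~\eqref{eq:Bias}.
The case $\lambda=0$ follows by letting $\lambda\downarrow0$ for fixed $c$.

Similarly, $\nu=R_{n,\lambda}x$ satisfies $|T_n\nu|^2+n\lambda\|\nu\|_1^2=x\cdot T_n\nu$.
So $|T_n\nu|\leq|x|$ and $\|\nu\|\leq C_0(n\lambda)^{-1/2}|x|$, and the same identity bounds $|R_{n,\lambda}^*\xi|$.
For the derivative, use $\lambda\partial_\lambda R_{n,\lambda}^*=-R_{n,\lambda}^*S_{n,\lambda}^*$ and~\eqref{eq:Bias}.

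It suffices to prove the last claim for $\xi=\psi_j$, since these span a dense subspace.
Take
\begin{equation}\label{eq:Maurey}
c=\frac{T_n\psi_j}{n\beta_j},\qquad Z=\psi_j-T_n^*c=\frac{(U-U_n)\psi_j}{\beta_j},\qquad\text{so that}\quad\E|c|^2=\frac1{n\beta_j}.
\end{equation}
Then $\bar D_n(\psi_j,\lambda)\leq\sqrt{\lambda/\beta_j}+\E\min\{1,\|Z\|\}$, and $Z\to0$ by the law of large numbers in $\cH$.
\end{proof}

We record the upper bound that our lower bounds will match.
For deterministic $\lambda_n$ it is a routine bias--variance estimate, for which we claim no novelty.

\begin{proposition}\label{prop:Upper}
Under Assumptions~\ref{ass:Space}--\ref{ass:Ident}, every tuning rule and every $F\in\cH^*$ satisfy
\[ \esc(\Delta_n(F))\leq\esc\big((n\lambda_n)^{-1}\big). \]
If $\lambda_n=o_p(1)$ then $F(S_{n,\lambda_n}\mu^\dagger)=o_p(1)$.
If also $(n\lambda_n)^{-1}=O_p(1)$ then $\mu^n$ is consistent.
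\end{proposition}

\begin{proof}
Fix $\tau>0$.
We bound the supremum of a function of $\lambda$ by its value at $1$ plus the integral of its derivative, and use $\E|w\cdot\epsilon|\leq\sigma|w|$ and~\eqref{eq:Var}.
For $n\geq\tau$ this gives
\[ \E\Big[\mathbf 1_{\Omega_n}\sup_{\tau/n\leq\lambda\leq1}|(\xi,R_{n,\lambda}\epsilon)|\Big]\leq C_1\sigma\Big(\frac{\|\xi\|}{\sqrt n}+\int_\tau^n\bar D_n(\xi,u/n)\,u^{-3/2}\,\mathrm du\Big), \]
which tends to zero by dominated convergence.
Also $|(\xi,S_{n,\lambda_n}\mu^\dagger)|\leq C_1\|\mu^\dagger\|D_n(\xi,\lambda_n)$.
This is always bounded, and by monotonicity of $D_n$ it is $o_p(1)$ when $\lambda_n=o_p(1)$.
The claims follow from~\eqref{eq:Decomp} by splitting according to whether $n\lambda_n\geq\tau$ and letting $\tau\downarrow0$.
\end{proof}

\section{Inconsistency}\label{sec:Main}

We first state the results and the two further conditions that some of them use.
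Throughout, $\mu^\dagger\in\cH$ is fixed and arbitrary unless a restriction is stated.
The generic sets may depend on the model, on $\mu^\dagger$ and on the tuning rule, but not on the realization of the data.

\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}\setcounter{enumi}{3}
\item\label{ass:Compact} $L_1$ lies almost surely in a fixed compact subset of $\cH^*$.
\item\label{ass:Eig} $\liminf_{j\to\infty}j^{-1/2}\log(1/\beta_j)=0$.
\end{enumerate}

Assumption~\ref{ass:Compact} holds when $t$ ranges over a compact set and $t\mapsto L_t$ is norm continuous, the latter being Assumption~7 of~\cite{thorpe18}.
It then places no restriction on $\phi_T$.
Assumption~\ref{ass:Eig} is needed only for rules that look at the responses.
It holds if $\beta_j$ is bounded below by a power of $j$ along some subsequence.

\begin{theorem}\label{thm:Lower}
Take Assumptions~\ref{ass:Space}--\ref{ass:Compact}, let $0\leq a<\frac12$, and let $\lambda_n=o_p(n^{2a-1})$ be a tuning rule.
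\begin{enumerate}[label=(\roman*)]
\item If the rule is design-based, then $\esc(n^a\Delta_n(F))\geq1-\pi_0>0$ for generic $F$.
\item If Assumption~\ref{ass:Eig} holds, then $\esc(n^a\Delta_n(F))=1$ for generic $F$, whether or not the rule is design-based.
\end{enumerate}
\end{theorem}

The cases $a=0$ and $a=\frac13$ give the limits on the scaling regime and on the rate.

\begin{corollary}\label{cor:Limits}
Take Assumptions~\ref{ass:Space}--\ref{ass:Compact}.
\begin{enumerate}[label=(\roman*)]
\item For $p>0$, the choice $\lambda_n=n^{-p}$ is consistent if and only if $p\leq1$.
\item If $\mu^\dagger\notin\cH_0$, then no design-based rule achieves $\Delta_n(F)=o_p(n^{-1/3})$ for all $F$. Under Assumption~\ref{ass:Eig} no tuning rule does.
\item If $\chi_1\mu^\dagger\in\Ran(U)$, then $\lambda_n=n^{-1/3}$ achieves $\Delta_n(F)=O_p(n^{-1/3})$ for all $F$.
\end{enumerate}
\end{corollary}

\begin{remark}
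The condition in (iii) holds for a dense set of $\mu^\dagger$, since $\Ran(U)$ is dense and $\cH_1$ has finite codimension.
In~\cite[Proposition 3.15]{thorpe18} a rate of at best $n^{-1/4}$ is derived assuming, among other things, that the reciprocals of the eigenvalues of $U_n$ on its range have bounded sum.
Whether this holds is left open there.
Under Assumptions~\ref{ass:Space}--\ref{ass:Ident} it never does: $U_n\to U$ almost surely, so these eigenvalues are bounded and their number tends to infinity.
\end{remark}

For regularly decaying eigenvalues we can classify all tuning rules.

\begin{theorem}\label{thm:Exact}
Take Assumptions~\ref{ass:Space}--\ref{ass:Compact} and suppose $\beta_j\asymp j^{-\gamma}$ for some $\gamma>1$.
Then every tuning rule satisfies
\[ \esc(\Delta_n(F))=\esc\big((n\lambda_n)^{-1}\big)\qquad\text{for generic }F. \]
If $\mu^\dagger\notin\cH_0$, then $\mu^n$ is consistent if and only if $\lambda_n=o_p(1)$ and $(n\lambda_n)^{-1}=O_p(1)$.
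\end{theorem}

The last two theorems describe what happens without compactness.

\begin{theorem}\label{thm:Interp}
Take Assumptions~\ref{ass:Space}--\ref{ass:Ident} and suppose that $L_1,\dots,L_n$ are almost surely linearly independent for each $n$.
If $\lambda_n=0$ for all $n$, then $\esc(\Delta_n(F))=1$ for generic $F$.
\end{theorem}

For example, let $\cH_0=\{0\}$, let the noise be Gaussian, and let $\eta_1$ be a centered Gaussian vector with $\beta_j=j^{-1}\log^{-2}(j+1)$.
Then the interpolant satisfies $\|U^{1/2}(\mu^n-\mu^\dagger)\|\to0$ in probability~\cite{bartlett20}.
Yet for generic $F$ we have $|F(\mu^n)|\to\infty$ in probability along a subsequence.

\begin{theorem}\label{thm:Sharp}
Let $\cH_0=\{0\}$ and fix any noise law allowed by Assumption~\ref{ass:Data}.
\begin{enumerate}[label=(\roman*)]
\item Let $\mathcal P=(0,p^*]$ with $1\leq p^*<\infty$, or $\mathcal P=(0,p^*)$ with $1<p^*\leq\infty$. There is a model satisfying Assumptions~\ref{ass:Space}--\ref{ass:Ident} and $\|L_t\|\leq1$ in which, for every $\mu^\dagger$ and $p>0$, the choice $\lambda_n=n^{-p}$ is consistent exactly when $p\in\mathcal P$.
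\item Every bounded subset of a Hilbert space that is not relatively compact carries a law for $\eta_1$ with the following property. With $\cH$ the closed span of its support, Assumptions~\ref{ass:Space}--\ref{ass:Ident} hold and every deterministic rule $\lambda_n\to0$ is consistent.
\end{enumerate}
\end{theorem}

We do not know whether Assumption~\ref{ass:Eig} is needed to exclude all response-dependent rules with $\lambda_n=o_p(1/n)$.

\subsection{Weakly Observed Subspaces}

Theorems~\ref{thm:Lower}, \ref{thm:Exact} and~\ref{thm:Interp} rest on the next proposition.
In~\eqref{eq:Weak} the first term says that a direction would be recovered from noiseless data.
The second says that the observations of it are small, since $\E|T_n\xi|^2=n(\xi,U\xi)$.

\begin{proposition}\label{prop:Key}
Take Assumptions~\ref{ass:Space}--\ref{ass:Ident} and $0\leq a<\frac12$.
Let $n_k\to\infty$, let $\ell_k\in[0,1]$, and let $\xi_{k,1},\dots,\xi_{k,d_k}$ be deterministic orthonormal vectors, with $d_k\geq1$, such that
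\begin{equation}\label{eq:Weak}
\frac1{d_k}\sum_{j=1}^{d_k}\Big(\bar D_{n_k}(\xi_{k,j},\ell_k)+n_k^{1-2a}(\xi_{k,j},U\xi_{k,j})\Big)\to0 .
\end{equation}
For a tuning rule put $\theta=\liminf_k\Prob(\lambda_{n_k}\leq\ell_k)$.
\begin{enumerate}[label=(\roman*)]
\item If the rule is design-based and $\theta=1$, then $\esc(n^a\Delta_n(F))\geq1-\pi_0$ for generic $F$.
\item If $d_k/\log n_k\to\infty$, then $\esc(n^a\Delta_n(F))\geq\theta$ for generic $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:Baire} to $X_n=n^a(\mu^n-\mu^\dagger)$.
We drop the index $k$, and all limits are as $k\to\infty$.

(i) This is a Cram\'er--Rao argument.
Let $\xi$ be the vector with the smallest summand in~\eqref{eq:Weak}, and put $w=R_{n,\lambda_n}^*\xi$.
By~\eqref{eq:Bias}, with probability tending to one,
\[ |w|\,|T_n\xi|\geq w\cdot T_n\xi=1-(\xi,S_{n,\lambda_n}\xi)\geq1-C_1D_n(\xi,\ell)\geq\tfrac12 . \]
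Since $n^{-a}|T_n\xi|\to0$ in probability, $n^a|w|\to\infty$ in probability.
By~\eqref{eq:Decomp}, $(\xi,X_n)=n^aw\cdot\epsilon+b$, where $w$ and $b$ are $\cG_n$-measurable.
Lemma~\ref{lem:Anti}, applied conditionally on $\cG_n$, gives $\liminf\Prob(|(\xi,X_n)|>M)\geq1-\pi_0$ for every $M$, as required.

(ii) Let $\Pi$ be the projection onto $W=\spn\{\xi_1,\dots,\xi_d\}$, and fix $K>0$.
On $\Omega_n$, for $0\leq\lambda\leq\ell$, define $B_\lambda:\R^{n+1}\to W$ and $J:W\to\R^{n+1}$ by
\[ B_\lambda(x,s)=\frac{n^a}{K}\,\Pi\big(R_{n,\lambda}x-sS_{n,\lambda}\mu^\dagger\big),\qquad J\nu=\frac K{n^a}\,(T_n\nu,0). \]
With $z=(\epsilon,1)$ we have $\Pi X_n=KB_{\lambda_n}z$ whenever $\lambda_n\leq\ell$.
We bound $\|B_\lambda z\|$ from below, uniformly in $\lambda$.

\emph{Step 1: $B_\lambda$ has many large singular values.}
By~\eqref{eq:Weak} and Markov's inequality, the event
\[ \Omega_n'=\Omega_n\cap\Big\{C_1\sum_{j\leq d}D_n(\xi_j,\ell)\leq\frac d2,\quad\|J\|_{HS}^2\leq\frac d{16}\Big\}\in\cG_n \]
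has probability tending to one.
Fix a design in $\Omega_n'$.
Since $B_\lambda J=\Pi(\Id-S_{n,\lambda})|_W$, \eqref{eq:Bias} gives $\tr(B_\lambda J)\geq d/2$ and $\|B_\lambda J\|\leq2C_1$ for all $\lambda\leq\ell$.

Let $Q$ be the spectral projection of $B_\lambda B_\lambda^*$ for $[1,\infty)$, and let $r$ be its rank.
Then $\|(\Id-Q)B_\lambda\|_{HS}\leq\sqrt d$, so
\[ \frac d2\leq\tr(QB_\lambda J)+\tr\big((\Id-Q)B_\lambda J\big)\leq2C_1r+\frac d4 . \]
Thus $r\geq d/(8C_1)$.
It follows that $\Phi_\lambda=\Id-(\Id+B_\lambda^*B_\lambda)^{-1}$ satisfies
\begin{equation}\label{eq:Phi}
0\leq\Phi_\lambda\leq\Id,\qquad\Phi_\lambda\leq B_\lambda^*B_\lambda,\qquad\tr\Phi_\lambda\geq\frac r2\geq\frac d{16C_1}.
\end{equation}

\emph{Step 2: the curve $\lambda\mapsto\Phi_\lambda$ has polynomial length.}
We have no useful upper bound for $B_\lambda$ near $\lambda=0$, so we use its algebraic form.
By~\eqref{eq:Rational}, the entries of $q^2(\Id+B_\lambda^*B_\lambda)$ are polynomials in $\lambda$ of degree at most $2(n+m)$.
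By Cramer's rule each entry of $\Phi_\lambda$ is a ratio of polynomials of degree at most $N=2(n+1)(n+m)$.

Such an entry is continuous on $[0,\ell]$, has values in $[-1,1]$ and, unless constant, takes each value at most $N$ times.
Its total variation is therefore at most $2N$.
Hence the curve has length at most $2N(n+1)^2=O(n^4)$ in operator norm.
So there is a set $\Lambda\subset[0,\ell]$ of $O(n^6)$ points, not depending on the noise, such that each $\Phi_\lambda$ is within $n^{-2}$ of some $\Phi_{\lambda'}$ with $\lambda'\in\Lambda$.
The implied constants depend only on $m$.

\emph{Step 3: a bound for all $\lambda$.}
By Lemma~\ref{lem:Small} and~\eqref{eq:Phi}, we have $z\cdot\Phi_{\lambda'}z\geq cd/(16C_1)$ for all $\lambda'\in\Lambda$, except with conditional probability $O(n^6e^{-cd/(16C_1)})$.
This tends to zero because $d/\log n\to\infty$.
Also $\Prob(|z|^2\leq n^2)\to1$.
Therefore, with probability tending to one,
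\[ \inf_{0\leq\lambda\leq\ell}\|B_\lambda z\|^2\geq\inf_{0\leq\lambda\leq\ell}z\cdot\Phi_\lambda z\geq\frac{cd}{16C_1}-1\geq c_1^2d, \]
where $c_1^2=c/(32C_1)$ does not depend on $K$.
Consequently $\liminf\Prob(\|\Pi X_n\|\geq c_1K\sqrt d)\geq\theta$.

Finally, let $g$ be uniform on the unit sphere of $W$ and independent of $(X_n)$.
For $d\geq3$ a coordinate of $g$ has density at most $\sqrt d$.
So $\Prob(|(g,x)|\leq M)\leq2M\sqrt d/\|\Pi x\|$ for each $x\in\cH$, and
\[ \liminf\Prob\big(|(g,X_n)|>M\big)\geq\theta-\frac{2M}{c_1K}. \]
Letting $K\to\infty$ verifies the hypothesis of Lemma~\ref{lem:Baire}.
\end{proof}

\subsection{Compact Models - Proof of Theorem~\ref{thm:Lower}}

For bounded observation operators, the sampling approximation~\eqref{eq:Maurey} has error $O((n\beta_j)^{-1/2})$.
This is Maurey's empirical method~\cite{pisier81}.
It gives nothing in the range $n\beta_j\ll1$ that we need.
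Compactness confines most of the error to a fixed finite dimensional space, where it can be approximated a second time.

\begin{lemma}\label{lem:Compact}
Under Assumptions~\ref{ass:Space}--\ref{ass:Compact} there is a function $\varrho$, with $\varrho(n,\lambda)\to0$ as $(n,\lambda)\to(\infty,0)$, such that
\[ \bar D_n(\psi_j,\lambda)\leq\sqrt{\frac\lambda{\beta_j}}+\frac{\varrho(n,\lambda)}{\sqrt{n\beta_j}}\qquad\text{for all }j,\ n\text{ and }\lambda . \]
\end{lemma}

\begin{proof}
Let $Q_r$ be the projection onto $\{\psi_1,\dots,\psi_r\}^\perp$, with $Q_0=\Id$, and let $\rho_r=\operatorname{ess\,sup}\|Q_r\eta_1\|$.
Since $Q_r\to0$ uniformly on compact sets, $\rho_r\to0$.
The vector $Z$ in~\eqref{eq:Maurey} is an average of iid centered vectors, so for every $r\geq0$
\[ \E\|Q_rZ\|^2\leq\frac{\E\big[(L_1\psi_j)^2\|Q_r\eta_1\|^2\big]}{n\beta_j^2}\leq\frac{\rho_r^2}{n\beta_j}. \]
Write $\psi_j=T_n^*c+Q_rZ+\sum_{i\leq r}(Z,\psi_i)\psi_i$.
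As $D_n(\cdot,\lambda)$ is a seminorm for every realization,
\[ D_n(\psi_j,\lambda)\leq\sqrt{n\lambda}\,|c|+\|Q_rZ\|+\|Z\|\sum_{i\leq r}D_n(\psi_i,\lambda). \]
Take expectations, using the Cauchy--Schwarz inequality and $D_n(\psi_i,\lambda)\leq1$.
This gives the bound with
\[ \varrho(n,\lambda)=\inf_{r}\Big\{\rho_r+\rho_0\sum_{i\leq r}\bar D_n(\psi_i,\lambda)^{1/2}\Big\}. \]
For fixed $r$ the sum tends to zero by Lemma~\ref{lem:Basic}, so $\varrho(n,\lambda)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lower}]
Put $s_n=n^{2a-1}$, so that $s_n\to0$ and $ns_n\geq1$.
For $k\geq2$ define
\[ I_{n,k}=[k^{-2}s_n,\,k^{-1}s_n],\qquad d_{n,k}=\#\{j:\beta_j\in I_{n,k}\},\qquad\ell_{n,k}=k^{-4}s_n . \]
By Lemma~\ref{lem:Compact}, for fixed $k$ and all large $n$, every $j$ with $\beta_j\in I_{n,k}$ satisfies
\begin{equation}\label{eq:Band}
\bar D_n(\psi_j,\ell_{n,k})+n^{1-2a}\beta_j\leq\frac1k+k\varrho(n,\ell_{n,k})+\frac1k\leq\frac3k .
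\end{equation}
Also $\Prob(\lambda_n\leq\ell_{n,k})\geq1-1/k$ for all large $n$.

Since $s_{2n}\geq s_n/2$, consecutive intervals $I_{2^i,k}$ overlap.
Their union over $i\geq i_0$ is therefore an interval of the form $(0,\varepsilon]$, and $d_{n,k}\geq1$ for infinitely many $n$.
Choose such an $n=n_k\geq k$ large enough for the two estimates above.
Apply Proposition~\ref{prop:Key}(i), with $\ell_k=\ell_{n_k,k}$, to the eigenvectors with eigenvalues in $I_{n_k,k}$.
This proves (i).

For (ii), suppose that $d_{n,k}=O(\log n)$ for some fixed $k$.
The interval $[s,\varepsilon]$ is covered by the $I_{2^i,k}$ with $i=O(\log(1/s))$.
Hence $\#\{j:\beta_j\geq s\}=O(\log^2(1/s))$ as $s\to0$.
Taking $s=\beta_j$ contradicts Assumption~\ref{ass:Eig}.
So we may also require $d_{n_k,k}\geq k\log n_k$, and Proposition~\ref{prop:Key}(ii) applies with $\theta=1$.
\end{proof}

\subsection{Scaling and Rates - Proofs of Corollary~\ref{cor:Limits} and Theorem~\ref{thm:Exact}}

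It remains to account for the bias caused by too much regularization.

\begin{lemma}\label{lem:Sat}
Take Assumptions~\ref{ass:Space}--\ref{ass:Compact}, $\mu^\dagger\notin\cH_0$ and $0\leq a<\frac12$.
If a tuning rule achieves $\Delta_n(F)=o_p(n^{-a})$ for all $F$, then $\lambda_n=o_p(n^{-a})$.
\end{lemma}

\begin{proof}
Let $\zeta=\chi_1\mu^\dagger\neq0$ and $\nu_n=\frac1nT_n^*\epsilon$.
Both $\|\nu_n\|$ and $\|(U_n-U)\zeta\|$ are $O_p(n^{-1/2})$, by computing second moments.
It suffices to work on $\Omega_n\cap\{\lambda_n\geq n^{-1/2}\}$.
There~\eqref{eq:Coercive}, \eqref{eq:Decomp} and~\eqref{eq:Bias} give
\[ \|\mu^n-\mu^\dagger\|\leq C_0^2\sqrt n\,\|\nu_n\|+C_1\|\mu^\dagger\|=O_p(1). \]
Test the equation $U_n(\mu^n-\mu^\dagger)+\lambda_n\chi_1\mu^n=\nu_n$ against $\zeta$ to obtain
\[ \lambda_n(\zeta,\mu^n)=(\zeta,\nu_n)-\big((U_n-U)\zeta,\mu^n-\mu^\dagger\big)-(U\zeta,\mu^n-\mu^\dagger)=O_p(n^{-1/2})+o_p(n^{-a}). \]
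Since $(\zeta,\mu^n)\to\|\zeta\|^2>0$ in probability, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Limits}]
Part (i) follows from Proposition~\ref{prop:Upper} and Theorem~\ref{thm:Lower}(i) with $a=0$.

For (ii), a rule achieving that rate has $\lambda_n=o_p(n^{-1/3})$ by Lemma~\ref{lem:Sat}.
Theorem~\ref{thm:Lower} with $a=\frac13$ then gives an $F$ for which $n^{1/3}\Delta_n(F)$ is unbounded in probability, a contradiction.

For (iii), let $\chi_1\mu^\dagger=U\nu$.
Then
\[ S_{n,\lambda}\mu^\dagger=\lambda(\Id-S_{n,\lambda})\nu+\lambda G_{n,\lambda}^{-1}(U-U_n)\nu \]
has norm $O_p(\lambda+n^{-1/2})$.
By~\eqref{eq:Var}, $F(R_{n,\lambda}\epsilon)=O_p((n\lambda)^{-1/2})$.
Take $\lambda=n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Exact}]
Let $\theta_0=\esc((n\lambda_n)^{-1})$, and use the notation from the proof of Theorem~\ref{thm:Lower} with $a=0$.
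As $\beta_j\asymp j^{-\gamma}$, for each sufficiently large $k$ we have $d_{n,k}\geq n^{1/\gamma}$ for \emph{all} large $n$.
Moreover $\limsup_n\Prob(\lambda_n\leq\ell_{n,k})\geq\theta_0$.
We can therefore choose $n_k\geq k$ such that~\eqref{eq:Band} holds, $d_{n_k,k}\geq k\log n_k$, and $\Prob(\lambda_{n_k}\leq\ell_{n_k,k})\geq\theta_0-1/k$.
Proposition~\ref{prop:Key}(ii) gives $\esc(\Delta_n(F))\geq\theta_0$ for generic $F$.

The reverse inequality and the sufficiency of the two conditions are in Proposition~\ref{prop:Upper}.
Conversely, consistency forces $\theta_0=0$ by the identity just proved, and $\lambda_n=o_p(1)$ by Lemma~\ref{lem:Sat}.
\end{proof}

\subsection{Interpolation - Proof of Theorem~\ref{thm:Interp}}

Without compactness we replace the eigenvectors of $U$ by those of the expected projection onto the span of a sample.
Linear independence fixes the trace of this operator, and we compare it with the tail of the trace of $U$.

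\begin{proof}[Proof of Theorem~\ref{thm:Interp}]
Fix $k\in\mathbb N$ and choose $r$ with $\sum_{j>r}\beta_j\leq k^{-2}$.
For a large integer $N$ let $P$ be the projection onto $\spn\{\eta_1,\dots,\eta_N\}$, and put $A=\E P$.
Then $0\leq A\leq\Id$ and $\tr A=N$.
For $i\geq0$ let $V_i$ be the span of the eigenvectors of $A$ with eigenvalues in $(2^{-i-1},2^{-i}]$, and put
\[ W_i=V_i\cap\{\psi_1,\dots,\psi_r\}^\perp,\qquad e_i=\dim W_i\geq\dim V_i-r . \]

We have $\sum_i2^{-i}e_i\geq N-2r$.
The indices with $e_i<(2^iN)^{1/2}$ contribute at most $4\sqrt N$ to this sum, so for large $N$ the other indices contribute at least $N/2$.
The $W_i$ are mutually orthogonal subspaces of $\{\psi_1,\dots,\psi_r\}^\perp$, so their projections $\Pi_i$ satisfy $\sum_i\tr(\Pi_iU)\leq k^{-2}$.
Hence there is an index $i$ with
\[ e_i\geq(2^iN)^{1/2}\qquad\text{and}\qquad\tr(\Pi_iU)\leq\frac{2^{1-i}e_i}{k^2N}. \]
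Set $d=e_i$, $b=2^{i+1}k$ and $n=bN$.
Then
\begin{equation}\label{eq:InterpA}
d\geq\sqrt{\frac n{2k}},\qquad\frac nd\tr(\Pi_iU)\leq\frac4k .
\end{equation}

Split the first $n$ observations into $b$ blocks of size $N$, with corresponding projections $P_1,\dots,P_b$.
For a unit vector $\xi\in W_i$ let $\zeta\in V_i$ solve $A\zeta=\xi$.
The vector $Y=\frac1b\sum_lP_l\zeta$ lies in $\spn\{\eta_1,\dots,\eta_n\}$ and has mean $\xi$.
By independence of the blocks,
\begin{equation}\label{eq:InterpB}
\bar D_n(\xi,0)^2\leq\E\|Y-\xi\|^2\leq\frac{\E\|P\zeta\|^2}b=\frac{(\zeta,\xi)}b\leq\frac{2^{i+1}}b=\frac1k .
\end{equation}
Since $n\geq N$, taking $N$ large also ensures $n\geq k$ and $d\geq k\log n$.
Do this for each $k$ and take an orthonormal basis of the selected $W_i$.
By~\eqref{eq:InterpA} and~\eqref{eq:InterpB}, Proposition~\ref{prop:Key}(ii) applies with $a=0$, $\ell_k=0$ and $\theta=1$.
\end{proof}

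\subsection{Sharpness of the Compactness Assumption - Proof of Theorem~\ref{thm:Sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:Sharp}]
In both parts $\lambda_n\to0$ is deterministic, so the bias term tends to zero by Proposition~\ref{prop:Upper}.
Consistency therefore follows if $w=R_{n,\lambda_n}^*\xi$ satisfies $|w|\to0$ in probability for each $\xi$.

(i) Let $\cH=\ell^2$ with standard basis $(e_j)_{j\geq1}$.
Let $q_j=2^{-j-1}$, and let $u_j\in(0,1)$ tend to zero.
The vector $\eta_1$ takes each of the values $e_j$ and $u_je_j$ with probability $q_j$.
Every $p\in(0,1]$ is consistent by Proposition~\ref{prop:Upper}.
We claim that $p>1$ is consistent if and only if
\begin{equation}\label{eq:Example}
u_j=O(q_j^{p-1}).
\end{equation}

Let $N_j$ and $N_j'$ count the occurrences of $e_j$ and $u_je_j$ in the first $n$ observations.
The problem is diagonal, and
\[ |w|^2=\sum_j\xi_j^2v_j,\qquad v_j=\frac{N_j+u_j^2N_j'}{(N_j+u_j^2N_j'+n^{1-p})^2}. \]
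Splitting according to whether $N_j=0$ gives
\[ \E v_j\leq\E\big[N_j^{-1};N_j\geq1\big]+u_j^2q_j^{2-2p}\,(nq_j)^{2p-1}(1-q_j)^{n-1}. \]
The right hand side tends to zero for fixed $j$, and under~\eqref{eq:Example} it is bounded uniformly in $j$ and $n$.
So $\E|w|^2\to0$ by dominated convergence.

If~\eqref{eq:Example} fails, pass to a subsequence along which $q_j^{p-1}/u_j\to0$, and take $n=1/q_j$ and $\xi=e_j$.
The event $\{N_j=0,N_j'=1\}$ has probability $(1-2q_j)^{n-1}\to e^{-2}$.
On it $|w|=(u_j+q_j^{p-1}/u_j)^{-1}\to\infty$.
Lemmas~\ref{lem:Anti} and~\ref{lem:Baire} give $\esc(\Delta_n(F))\geq e^{-2}(1-\pi_0)$ for generic $F$, which proves the claim.

For $1<p^*<\infty$, the choices $u_j=q_j^{p^*-1}$ and $u_j=\min\{\frac12,jq_j^{p^*-1}\}$ give $(0,p^*]$ and $(0,p^*)$ respectively.
The choices $u_j=1/(j+1)$ and $u_j=q_j^{\,j}$ give $(0,1]$ and $(0,\infty)$.

(ii) The set contains a sequence $h_j\rightharpoonup h$ with $\inf_j\|h_j-h\|>0$.
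Let $Q$ be the projection onto $\{h\}^\perp$.
Then $Qh_j\rightharpoonup0$ and $\liminf_j\|Qh_j\|>0$.
After passing to a subsequence there is $c>0$ with $\|Qh_j\|\geq c$ and $|(Qh_i,Qh_j)|\leq c^22^{-i-j-1}$ for $i\neq j$.
For finitely supported $b$ it follows that
\[ \Big\|\sum_jb_jh_j\Big\|^2\geq\Big\|\sum_jb_jQh_j\Big\|^2\geq\frac{c^2}2\sum_jb_j^2 . \]
So the map $\sum_jb_jh_j\mapsto b$ extends to a bounded operator $V$ from the closed span $\cH$ of the $h_j$ to $\ell^2$.

Let $\Prob(\eta_1=h_j)=2^{-j}$, for which Assumptions~\ref{ass:Space}--\ref{ass:Ident} hold, and let $N_j$ count the occurrences of $h_j$.
As $w\in\Ran(T_n)$, all observations of $h_j$ receive the same weight.
Call their total weight $b_j$.
By Lemma~\ref{lem:Basic},
\[ \sum_jb_jh_j=T_n^*w=\xi-S_{n,\lambda_n}^*\xi\to\xi \]
in probability, and so $b\to V\xi$ in $\ell^2$ in probability.
Since each $N_j\to\infty$ almost surely,
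\[ |w|^2=\sum_j\frac{b_j^2}{\max\{N_j,1\}}\leq2\|b-V\xi\|_{\ell^2}^2+2\sum_j\frac{(V\xi)_j^2}{\max\{N_j,1\}}\to0 \]
in probability.
\end{proof}

\section{Application to the Special Spline Model}\label{sec:Ex}

Let $m\geq1$, $L_t\mu=\mu(t)$ and $\cH=H^m([0,1])$, with norm
\[ \|\mu\|^2=\sum_{i=0}^{m-1}\mu^{(i)}(0)^2+\int_0^1\mu^{(m)}(t)^2\,\mathrm dt . \]
Here $\cH_0$ consists of the polynomials of degree less than $m$, and the penalty is the integral term.

\begin{corollary}\label{cor:Special}
Suppose the data satisfy Assumption~\ref{ass:Data}, where $\phi_T$ is any probability measure with support $[0,1]$.
Let $\mu^\dagger\in H^m\setminus\cH_0$.
\begin{enumerate}[label=(\roman*)]
\item For $p>0$, the choice $\lambda_n=n^{-p}$ is consistent if and only if $p\leq1$. No design-based rule gives error $o_p(n^{-1/3})$ for all functionals.
\item If $\phi_T$ has a nonzero absolutely continuous part, then no tuning rule gives that rate. In this case a tuning rule is consistent if and only if $\lambda_n=o_p(1)$ and $(n\lambda_n)^{-1}=O_p(1)$.
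\end{enumerate}
\end{corollary}

Part (i) includes atomic and singular designs, and neither threshold depends on $m$.
The classical $L^2$-optimal scaling $\lambda_n=n^{-2m/(2m+1)}$ lies inside the consistent range, so it is compatible with pointwise convergence.
The corollary follows from Corollary~\ref{cor:Limits} and Theorem~\ref{thm:Exact} once two points are checked.

\paragraph*{1. Identifiability and compactness.}
Elements of $H^m$ are continuous, so full support gives Assumption~\ref{ass:Ident}.
Also $|\mu(s)-\mu(t)|\leq|s-t|^{1/2}\|\mu'\|_{L^2}\leq C|s-t|^{1/2}\|\mu\|$.
Thus $t\mapsto L_t$ is norm continuous on $[0,1]$, which gives Assumption~\ref{ass:Compact}.

\paragraph*{2. The eigenvalues.}
In case (ii) we have $\beta_j\asymp j^{-2m}$, which also gives Assumption~\ref{ass:Eig}.
Estimates of this kind are classical, and we include the min--max argument for completeness.

For the upper bound, combine the grid $\{i/k\}_{i=0}^k$ with quantiles of $\phi_T$.
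This gives at most $2k+1$ points such that each open gap $I$ between them has length and $\phi_T$-mass at most $1/k$.
The functions that vanish at these points together with their first $m-1$ derivatives form a subspace of codimension at most $m(2k+1)$.
For such $\mu$, Taylor's formula gives $\sup_I\mu^2\leq k^{1-2m}\int_I(\mu^{(m)})^2$.
Summing over the gaps, $(\mu,U\mu)\leq k^{-2m}\|\mu\|^2$, and so $\beta_{m(2k+1)+1}\leq k^{-2m}$.

For the lower bound, choose $c>0$ and a set $E$ of Lebesgue measure $|E|>0$ with $\phi_T(\mathrm dt)\geq c\mathbf 1_E(t)\,\mathrm dt$.
At least $k|E|/2$ of the intervals $I=[(i-1)/k,i/k]$ satisfy $|E\cap I|\geq|E|/(2k)$.
On each of them place a copy of $u\mapsto u^m(1-u)^m$, rescaled to $I$ and extended by zero.
These functions are mutually orthogonal in both $\cH$ and $L^2(\phi_T)$.
Their squared norms are $Ck^{2m-1}$ in $\cH$ and at least $c'/k$ in $L^2(\phi_T)$, with $C,c'>0$ independent of $k$.
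Hence $\beta_{\lceil k|E|/2\rceil}\geq(c'/C)k^{-2m}$, which completes the proof of Corollary~\ref{cor:Special}.

\end{document}
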